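# Learning Rate Versus Regret in Stochastic Control: The Irreducible Finite Parameter Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim showed that, when the unknown parameter takes finitely many values and every control is informative, Thompson sampling has average regret $O(T^{-1})$ and an exponentially small posterior error. We determine how far the exponent can be improved. For problems with bounded likelihood ratios in which every stationary policy is irreducible, we find the exact best exponent among horizon-free policies with asymptotic average regret at most $\rho$, for every $\rho\ge0$. At $\rho=0$ it is attained with average regret $O(T^{-1})$. We deduce sharp bounds on the exponent lost by requiring low regret. For one-state problems with $M$ parameters and unique optimal controls, the worst-case factor by which Thompson sampling misses the optimum at $\rho=0$ tends to exactly $M^2/(M-1)$ as the likelihood ratios tend to one. With three states the factor is unbounded.

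**Index Terms**—Thompson sampling, posterior error exponent, average regret, experimental design, lower bounds.

## I. INTRODUCTION

A controller facing an unknown parameter can be judged by the reward it loses and by the speed at which it learns. Kim [1] studied both criteria for average reward problems with a finite parameter set. He proved that Thompson sampling has average regret $O(T^{-1})$ and expected posterior error at most $ae^{-bt}$, and concluded that it is an optimal input design for both criteria. This conclusion concerns orders of magnitude. The time needed to reach a small error, however, is inversely proportional to $b$. We ask for the largest $b$ that is compatible with low regret.

We consider policies that are not told the horizon, and assume bounded likelihood ratios and irreducibility under every stationary policy. Our main result, Theorem 5, gives the exact best exponent $B(\rho)$ at each level $\rho$ of average regret. It has three consequences.

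1. Bounded cumulative regret permits the same exponent as any sublinear cumulative regret.
2. Let $B_\infty$ be the best exponent when rewards are ignored. Let $D$ be the worst-case relative entropy rate available under optimal control. Then $1/B(0)$ lies between $\max\{1/B_\infty,1/D\}$ and $1/B_\infty+1/D$, and both bounds are sharp (Theorem 7).
3. With one state, unique optimal controls and log-likelihood ratios bounded by $d$, Thompson sampling attains at least the fraction $e^{-2d}(M-1)/M^2$ of $B(0)$. The constant $(M-1)/M^2$ cannot be raised. With three states no positive fraction is guaranteed (Theorem 8).

The exponential bound of [1] has been extended to models with uninformative controls [2] and to Borel spaces [3]. Those papers show that a positive exponent exists, without seeking the best one. Two other lines of work are closer to our question.

The first is active hypothesis testing with independent observations. For a known horizon, the optimal exponent for two hypotheses is found in [4], [5], and [5] gives bounds for more. Komiyama, Tsuchiya and Honda [6] characterize the known-horizon exponent as a limit of games. Vijayan [7], the closest work in method, identifies it with the value of a differential game whose Hamiltonian is the one-state case of our function $I$. He also designs policies through Blackwell approachability [8], without proving them optimal. Horizon-free best arm identification is treated up to constant factors in [9]. These problems have neither a regret constraint nor a controlled state. Markov observations and control costs appear in [10], but there the experimenter chooses when to stop.

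The second is the conflict between regret and identification in bandits with unrelated arms [11], [12]. There, logarithmic regret already rules out exponentially small error. In Kim's model bounded regret and exponentially small error coexist, and the conflict appears in the value of the exponent.

## II. PROBLEM SETTING

The state space $\mathcal X$, control space $\mathcal U$ and parameter space $\mathcal P$ are finite, with $M=|\mathcal P|\ge2$. The initial state is fixed. Given $(X_t,U_t)=(x,u)$, the reward $R_t$ and the next state have joint density
$$p_\theta(r,y\mid x,u)=f_\theta(r\mid x,u)\,q_\theta(y\mid x,u).$$
Rewards lie in a compact set and have mean $r_\theta(x,u)$. Let $K_{\theta\gamma}(x,u)$ be the relative entropy of $p_\theta(\cdot\mid x,u)$ with respect to $p_\gamma(\cdot\mid x,u)$.

A *policy* $\mu$ is a single infinite sequence of rules that choose $U_t$, possibly at random, from the history $\mathcal H_t$ observed up to $X_t$. The prior $\pi_0$ has full support, and $\pi_t$ is the posterior. For each $\theta$ fix an optimal stationary policy $\mu_\theta:\mathcal X\to\mathcal U$. Thompson sampling, denoted $\tau$, draws $\gamma\sim\pi_t$ at each stage and applies $\mu_\gamma(X_t)$.

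The following assumption is in force throughout.

**Assumption 1.**

(a) There is $d<\infty$ such that $p_\theta\le e^dp_\gamma$ everywhere, for all $\theta,\gamma$.

(b) Every map $\sigma:\mathcal X\to\mathcal U$ makes the state an irreducible Markov chain.

(c) $K_{\theta\gamma}(x,u)>0$ for all $x,u$ and all $\theta\ne\gamma$.

Part (c) is Assumption 2 of [1], and (a) supplies the bounded increments used in the proofs there. Part (b) is an additional restriction, since [1] requires ergodicity only under $\mu_\theta$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

### Regret and the Learning Exponent

Let $J_\theta$ be the optimal average reward, and define
$$AR(T,\mu,\theta)=J_\theta-\frac1T\,\mathbb E^\mu_\theta\sum_{t<T}r_\theta(X_t,U_t).$$
This differs from the regret in [1] by $O(T^{-1})$. The posterior error and its exponent are
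$$\mathrm{Err}_t(\mu)=\max_\theta\mathbb E^\mu_\theta[1-\pi_t(\theta)],\qquad b(\mu)=\liminf_{t\to\infty}-\frac1t\log \mathrm{Err}_t(\mu).$$

Fix a reference parameter and write $\mathbb E$ for expectation under it. Let $L_t(\theta)=e^{\ell_t(\theta)}$ be the likelihood ratio of $\theta$ to the reference. Then $\mathbb E_\theta Z=\mathbb E[L_t(\theta)Z]$ for $\mathcal H_t$-measurable $Z\ge0$. In one stage, each $\ell_t(\theta)$ and each difference $\ell_t(\theta)-\ell_t(\gamma)$ changes by at most $d$.

Let $L_t^{(1)}\ge L_t^{(2)}$ be the two largest of the $L_t(\theta)$. By Bayes' rule,
$$\sum_\theta\pi_0(\theta)\mathbb E_\theta[1-\pi_t(\theta)]=\mathbb E\,\frac{\sum_{\theta\ne\gamma}\pi_0(\theta)\pi_0(\gamma)L_t(\theta)L_t(\gamma)}{\sum_\theta\pi_0(\theta)L_t(\theta)}.$$
The numerator is within constant factors of $L_t^{(1)}L_t^{(2)}$, and the denominator of $L_t^{(1)}$. Hence
$$c\,\mathbb EL_t^{(2)}\le \mathrm{Err}_t(\mu)\le C\,\mathbb EL_t^{(2)}.\tag{1}$$

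### Two Measures of Information

Let $\mathcal O_\theta(\rho)$ be the set of probability vectors $m$ on $\mathcal X\times\mathcal U$ such that
$$\sum_um(y,u)=\sum_{x,u}m(x,u)q_\theta(y\mid x,u)\ \text{ for all }y,\qquad \langle m,r_\theta\rangle\ge J_\theta-\rho .$$
We use standard facts about irreducible models [13, Ch. 8]. For $\rho\ge0$ this polytope is nonempty. Each of its points defines a stationary policy $m(u\mid x)\propto m(x,u)$ whose state-control frequencies under $\theta$ are $m$. For every function $\chi$, the Poisson equation gives a function $h$ such that
$$\mathbb E_\theta[\chi(X_t,U_t)+h(X_{t+1})-h(X_t)\mid\mathcal H_t]=\langle m,\chi\rangle\tag{2}$$
whenever this policy is used at stage $t$. Our first measure is the vector $D_\theta(m)$ of relative entropy rates, with entries
$$D_{\theta\gamma}(m)=\langle m,K_{\theta\gamma}\rangle,\qquad \gamma\in\mathcal P .$$

For the second, let $\Delta$ be the simplex of probability vectors on $\mathcal P$, with vertices $e_\theta$. For $w\in\Delta$ put
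$$L_t^w=e^{\langle w,\ell_t\rangle},\qquad a_w(x,u,y)=\int\prod_\theta p_\theta(r,y\mid x,u)^{w_\theta}\,dr .$$
For $\sigma:\mathcal X\to\mathcal U$, let $e^{-I_\sigma(w)}$ be the spectral radius of the matrix $(a_w(x,\sigma(x),y))_{x,y}$. Define
$$I(w)=\max_\sigma I_\sigma(w),$$
and let $\sigma_w$ attain the maximum. Ties are always broken by a fixed order.

The function $I$ is continuous and vanishes at the vertices. It is positive elsewhere, because Assumption 1(c) and the arithmetic-geometric mean inequality make every row sum smaller than one. Under $\sigma$ we have $I_\sigma(w)=\lim -t^{-1}\log\mathbb EL_t^w$, so each $I_\sigma$ is concave by Hölder's inequality.

The next statement is a form of the risk-sensitive optimality equation of Howard and Matheson [14].

**Proposition 2.** *There are $\psi_0>0$ and functions $\psi_w:\mathcal X\to[\psi_0,1]$, $w\in\Delta$, such that*
$$Z_t=e^{tI(w)}L_t^w\,\psi_w(X_t)$$
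*satisfies $\mathbb E[Z_{t+1}\mid\mathcal H_t]\ge Z_t$ under every policy, with equality when $U_t=\sigma_w(X_t)$.*

*Proof.* Let $\psi_w$ be the Perron vector for $\sigma_w$, scaled to have maximum one. We need
$$\sum_ya_w(x,u,y)\psi_w(y)\ge e^{-I(w)}\psi_w(x)\quad\text{for all }x,u .$$
If this failed at $(x,u)$, changing $\sigma_w(x)$ to $u$ would give an irreducible matrix that maps $\psi_w$ to a vector at most $e^{-I(w)}\psi_w$, strictly so in one entry. Its spectral radius would be below $e^{-I(w)}$, a contradiction.

By Assumption 1(a), the positive entries of all these matrices are at least some $a_0\in(0,1]$ independent of $w$. Thus $\psi_w(x)\ge a_0\psi_w(y)$ along each possible transition of $\sigma_w$. By irreducibility, $\psi_0=a_0^{|\mathcal X|}$ will do. ∎

## III. THE OPTIMAL EXPONENT AND MAIN RESULTS

A *frame* is a family $A=(A_\theta)_{\theta\in\mathcal P}$ of closed convex subsets of $\Delta$ with $e_\gamma\in A_\theta$ for all $\gamma\ne\theta$. With boundaries taken relative to $\Delta$, let
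$$\Gamma(A)=\bigcup_\theta\partial A_\theta\ \cup\ \bigcap_\theta A_\theta .$$
This set is compact and nonempty. Define
$$B(\rho)=\sup_{A,\ m_\theta\in\mathcal O_\theta(\rho)}\ \min\Big\{\min_{w\in\Gamma(A)}I(w),\ \ \min_\theta\min_{w\in A_\theta}\langle w,D_\theta(m_\theta)\rangle\Big\},\tag{3}$$
and let $B_\infty=\sup_A\min_{\Gamma(A)}I$. The first term in (3) measures what experimentation can achieve on ambiguous data. The second measures the evidence collected while the controller is earning rewards.

**Lemma 3.** *Both suprema are positive and attained.*

*Proof.* For $A_\theta=\{w:w_\theta\le1/2\}$, the set $\Gamma(A)$ contains no vertex, and both terms of (3) are positive.

Take a maximizing sequence $(A^n,m^n)$ for (3). By Blaschke's selection theorem we may assume that it converges to some $(A,m)$, the sets converging in Hausdorff distance. The second term passes to the limit.

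Suppose that $I(w)<B(\rho)$. Then some convex relative neighborhood $V$ of $w$ misses $\Gamma(A^n)$ for all large $n$. If $w\in A_\theta$, then $A_\theta^n$ meets $V$ for large $n$. As $V$ misses $\partial A^n_\theta$, we get $V\subseteq A_\theta^n$, and so $V\subseteq A_\theta$. Thus $w$ lies on no boundary $\partial A_\theta$. Nor does it lie in every $A_\theta$, for then $V\subseteq\Gamma(A^n)$. Hence $I\ge B(\rho)$ on $\Gamma(A)$. The same argument applies to $B_\infty$. ∎

The lower bound on the posterior error is the following.

**Lemma 4.** *Let $\mu$ be any policy and let $0<\beta<b(\mu)$. There is a frame $A$ with $I\ge\beta$ on $\Gamma(A)$. If also $\liminf_TAR(T,\mu,\theta)\le\rho$ for every $\theta$, then for this frame there are $m_\theta\in\mathcal O_\theta(\rho)$ with $\langle w,D_\theta(m_\theta)\rangle\ge\beta$ for all $w\in A_\theta$.*

We next describe a matching policy $\mu^*$. Let $(A,m)$ attain (3). Divide time into blocks, where block $k\ge1$ has $k$ stages and starts at $t_k=k(k-1)/2$. With $|\cdot|$ the Euclidean norm, put
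$$\varphi_{k,\theta}(\ell)=\max_{w\in A_\theta}\Big\{\langle w,\ell\rangle-\tfrac12k^{3/2}|w|^2\Big\}.$$

**The policy $\mu^*$ in block $k$:**

*Step 1.* Compute $\Phi_k=\min_\theta\varphi_{k,\theta}(\ell_{t_k})$. Let $\theta_k$ attain the minimum, and let $w_k\in A_{\theta_k}$ attain the corresponding maximum.

*Step 2.* If $\Phi_k\le\ell_{t_k}(\theta_k)-B(\rho)t_k+k^{7/4}$, then *exploit* $\theta_k$: use the stationary policy $m_{\theta_k}$ throughout the block.

*Step 3.* Otherwise *probe*: use $\sigma_{w_k}$ throughout the block.

Step 1 is a projection rule in the spirit of [8], [7], with the quadratic smoothing familiar from online learning. Step 2 compares the evidence for $\theta_k$ with a threshold that grows linearly in time.

**Theorem 5 (Main Result).** *Suppose Assumption 1 holds, and let $\rho\ge0$.*

*(a) Every policy with $\liminf_TAR(T,\mu,\theta)\le\rho$ for all $\theta$ has $b(\mu)\le B(\rho)$.*

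*(b) For all $T\ge1$,*
$$\max_\theta AR(T,\mu^*,\theta)\le\rho+\frac CT,\qquad \mathrm{Err}_T(\mu^*)\le\exp\big(-B(\rho)T+CT^{7/8}\big).$$

*Without a regret constraint, the largest exponent is $B_\infty$.*

For two parameters, (3) reduces to linear programs and a scalar maximization.

**Corollary 6.** *Let $M=2$, write $\bar\theta$ for the parameter other than $\theta$, and put $D^*_\theta(\rho)=\max_{m\in\mathcal O_\theta(\rho)}D_{\theta\bar\theta}(m)$. Then $B_\infty=\max_\Delta I$, and*
$$B(\rho)=\min_\theta\max_{0\le\lambda\le1}\min\big\{I((1-\lambda)e_\theta+\lambda e_{\bar\theta}),\ \lambda D^*_\theta(\rho)\big\}.$$

For general $M$, define $D(\rho)=\min_\theta\max_{m\in\mathcal O_\theta(\rho)}\min_{\gamma\ne\theta}D_{\theta\gamma}(m)$.

**Theorem 7 (The Price of Low Regret).** *Under Assumption 1,*
$$\frac{B_\infty D(\rho)}{B_\infty+D(\rho)}\le B(\rho)\le\min\{B_\infty,D(\rho)\}.\tag{4}$$
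*Both bounds are sharp. For any $\beta,D>0$ there are sequences of one-state, two-parameter problems, with $d$ growing, along which $B_\infty\to\beta$, $D(0)\to D$, and $B(0)$ tends to $\beta D/(\beta+D)$ or to $\min\{\beta,D\}$, respectively.*

**Theorem 8 (The Loss of Thompson Sampling).**

*(a) Suppose Assumption 1 holds, $|\mathcal X|=1$, and each parameter has a unique optimal control. Then*
$$b(\tau)\ge e^{-2d}\,\frac{M-1}{M^2}\,B(0).$$

*(b) For every $M\ge2$ and $d>0$ there is a sequence of such problems with*
$$\limsup\frac{b(\tau)}{B(0)}\le\frac{M-1}{M^2}\qquad\text{and}\qquad\frac{B(0)}{B_\infty}\to0 .$$

*(c) For every $d>0$ there is a sequence of problems satisfying Assumption 1, with three states, two controls, two parameters and a uniform prior, along which $b(\tau)/B(0)\to0$.*

All our examples also satisfy the hypotheses of [1]. By (b), both ratios $B(0)/b(\tau)$ and $B_\infty/B(0)$ can be arbitrarily large in the same problem.

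## IV. PROOF OF LEMMA 4

Choose $\beta'\in(\beta,b(\mu))$. By (1),
$$\mathbb EL_t^{(2)}\le Ce^{-\beta't}.\tag{5}$$
Let $\hat\theta_t$ be the maximum likelihood estimate. We construct the frame from the policy:
$$G_t^\theta(w)=\mathbb E[L_t^w;\ \hat\theta_t=\theta],\qquad g_\theta(w)=\liminf_t-\frac1t\log G_t^\theta(w),\qquad A_\theta=\{w:g_\theta(w)\ge\beta\}.$$

*These sets form a frame.* We have $\mathbb P_\theta(\hat\theta_t\ne\theta)\le\mathbb EL_t^{(2)}\to0$, so $g_\theta(e_\theta)=0$. Since $|\ell_t(\gamma)|\le dt$, the function $g_\theta$ is finite and Lipschitz. It is concave by Hölder's inequality. Hence $A_\theta$ is closed and convex. For $\gamma\neq\theta$ we have $G_t^\theta(e_\gamma)\le\mathbb EL_t^{(2)}$, so $e_\gamma\in A_\theta$.

*The intersection.* Proposition 2 gives
$$\sum_\theta G_t^\theta(w)=\mathbb EL_t^w\ge\psi_0e^{-tI(w)}.$$
If $w$ belongs to every $A_\theta$, it follows that $I(w)\ge\beta$.

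*The boundaries.* Let $w\in\partial A_\theta$. By continuity, $g_\theta(w)=\beta$. Suppose that $I(w)<\beta$. With $Z_t$ from Proposition 2, put $Y_t=\mathbb E[Z_t;\hat\theta_t=\theta]$. Then $Y_t\to0$, because $g_\theta(w)>I(w)$.

If $\hat\theta_{t+1}\ne\hat\theta_t$, the two largest likelihoods at stage $t+1$ are within a factor $e^d$. On this event, $L_{t+1}^w\le L^{(1)}_{t+1}\le e^dL_{t+1}^{(2)}$. The submartingale property and (5) therefore give
$$Y_{t+1}\ge\mathbb E[Z_{t+1};\hat\theta_t=\theta]-\mathbb E[Z_{t+1};\hat\theta_{t+1}\ne\hat\theta_t]\ge Y_t-Ce^{-(\beta'-I(w))t}.$$
Summing from $t$ to infinity yields $Y_t\le Ce^{-(\beta'-I(w))t}$. Hence $G_t^\theta(w)\le Ce^{-\beta't}$, and $g_\theta(w)\ge\beta'>\beta$. This contradiction shows that $I(w)\ge\beta$.

*The regret constraint.* Fix $\theta$ and let
$$m^t(x,u)=\frac1t\sum_{s<t}\mathbb P_\theta(X_s=x,U_s=u).$$
This vector satisfies the balance equations up to $1/t$, and $\langle m^t,r_\theta\rangle=J_\theta-AR(t,\mu,\theta)$. So a subsequence converges to some $m_\theta\in\mathcal O_\theta(\rho)$.

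For $w\in A_\theta$, let $V_t=\ell_t(\theta)-\langle w,\ell_t\rangle$. Then
$$G_t^\theta(w)=\mathbb E_\theta[e^{-V_t};\hat\theta_t=\theta],\qquad \mathbb E_\theta V_t=t\langle w,D_\theta(m^t)\rangle,\qquad |V_t|\le dt .$$
The event $\{\hat\theta_t=\theta\}$ has $\mathbb P_\theta$-probability tending to one. Jensen's inequality, conditional on this event, gives
$$\log G_t^\theta(w)\ge-t\langle w,D_\theta(m^t)\rangle-o(t).$$
Passing to the subsequence, $\beta\le g_\theta(w)\le\langle w,D_\theta(m_\theta)\rangle$. ∎

## V. PROOF OF MAIN RESULT: THEOREM 5

Part (a) and the bound $b(\mu)\le B_\infty$ follow from Lemma 4 by letting $\beta\uparrow b(\mu)$.

For part (b), write $\beta=B(\rho)$ and $\xi_k=\ell_{t_{k+1}}-\ell_{t_k}$. We first record three properties of Step 1.

First, since $e_\theta\in A_{\theta_k}$ for $\theta\ne\theta_k$,
$$\Phi_k\ge\ell_{t_k}(\theta)-\tfrac12k^{3/2}\qquad\text{for all }\theta\ne\theta_k.\tag{6}$$

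Second, $w_k\in\Gamma(A)$. To see this, let $F(w)=\langle w,\ell_{t_k}\rangle-\frac12k^{3/2}|w|^2$, which is strictly concave. If $w_k\notin\partial A_{\theta_k}$, then $w_k$ is a local maximizer of $F$ on $\Delta$, hence its unique global maximizer. By the choice of $\theta_k$, the maximum of $F$ on each $A_\theta$ is at least $F(w_k)$. So $w_k$ lies in every $A_\theta$. In either case $I(w_k)\ge\beta$, and Proposition 2 gives
$$\mathbb E\big[e^{\langle w_k,\xi_k\rangle}\mid\mathcal H_{t_k}\big]\le\psi_0^{-1}e^{-\beta k}\quad\text{in a probing block}.\tag{7}$$

Third, optimality of $w_k$ gives $F(w)\le\Phi_k-\frac12k^{3/2}|w-w_k|^2$ on $A_{\theta_k}$. Add $\langle w,\xi_k\rangle$ to both sides and maximize over $w$. As $\varphi_{k+1,\theta}\le\varphi_{k,\theta}$ and $|\xi_k|^2\le Md^2k^2$, we obtain
$$\Phi_{k+1}\le\Phi_k+\langle w_k,\xi_k\rangle+\frac{|\xi_k|^2}{2k^{3/2}}\le\Phi_k+\langle w_k,\xi_k\rangle+C\sqrt k.\tag{8}$$

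*The posterior error.* Let $z_k=e^{\beta t_k}\mathbb Ee^{\Phi_k}$, so that $z_1\le1$. On probing blocks we apply (7) and (8). On exploiting blocks, Step 2 and (8) give
$$e^{\Phi_{k+1}}\le e^{-\beta t_k+k^{7/4}+Ck}\sum_\theta L_{t_k}(\theta),$$
and the sum has expectation $M$. Together these yield
$$z_{k+1}\le e^{C\sqrt k}z_k+e^{k^{7/4}+Ck}.$$
Iterating, $z_k\le e^{Ck^{7/4}}$. For $t$ in block $k$, (6) gives
$$L_t^{(2)}\le\exp\big(\Phi_k+\tfrac12k^{3/2}+dk\big).$$
Since $k\le\sqrt{2t}+1$, the claimed error bound follows from (1).

The same argument applies to a policy that always probes, using a frame that attains $B_\infty$. That policy therefore has exponent $B_\infty$.

*The regret.* Fix the true parameter $\theta$. Call block $k$ *wrong* if it exploits some $\gamma\ne\theta$. By (6) and Step 2, this requires $\ell_{t_k}(\gamma)-\ell_{t_k}(\theta)\ge\beta t_k-2k^{7/4}$. The ratio $L_t(\gamma)/L_t(\theta)$ has mean one under $\mathbb P_\theta$, so Markov's inequality gives
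$$\mathbb P_\theta(\text{block }k\text{ is wrong})\le Me^{-\beta t_k+2k^{7/4}}.\tag{9}$$

Put
$$W_k=\Phi_k-\ell_{t_k}(\theta)+\beta t_k .$$
Then $W_1\le0$ and $|W_{k+1}-W_k|\le Ck$. We claim that, in a block that is not wrong,
$$\mathbb E_\theta[\langle w_k,\xi_k\rangle-\xi_k(\theta)\mid\mathcal H_{t_k}]\le-\beta k+C.\tag{10}$$
In a probing block, the left side of (7) equals $\mathbb E_\theta[e^{\langle w_k,\xi_k\rangle-\xi_k(\theta)}\mid\mathcal H_{t_k}]$, and Jensen's inequality gives (10). In a block that exploits $\theta$, apply (2) to each $K_{\theta\gamma}$. The left side of (10) is then at most $-k\langle w_k,D_\theta(m_\theta)\rangle+C$. Since $w_k\in A_\theta$, the second term of (3) gives (10).

By (8) and (10), the conditional mean of $W_{j+1}-W_j$ is at most $C\sqrt j$ unless block $j$ is wrong. It is always at most $Cj$. If no block with index $j\ge\sqrt k$ is wrong, these conditional means sum over $j<k$ to at most $Ck^{3/2}$.

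The martingale part of $W$ has $j$th increment bounded by $Cj$. By Azuma's inequality, it exceeds $\frac12k^{7/4}$ at index $k$ with probability at most $\exp(-ck^{7/2}/k^3)$. Together with (9), this gives, for large $k$,
$$\mathbb P_\theta(W_k>k^{7/4})\le e^{-c\sqrt k}+\sum_{j\ge\sqrt k}Me^{-\beta t_j+2j^{7/4}}\le Ce^{-c\sqrt k}.$$

For large $k$, the inequality $W_k\le k^{7/4}$ forces $\theta_k=\theta$, because otherwise (6) gives $W_k\ge\beta t_k-\frac12k^{3/2}$. Block $k$ then exploits $\theta$. The expected number of stages in blocks that do not exploit $\theta$ is therefore at most
$$C+C\sum_kke^{-c\sqrt k}<\infty .$$

Finally, use (2) with $\chi=r_\theta$ and $m=m_\theta$. Its left side is at least $J_\theta-\rho$ at stages that exploit $\theta$, and is bounded at all other stages. Summing over $t<T$ shows that the expected total reward is at least $T(J_\theta-\rho)-C$. ∎

## VI. CONSEQUENCES AND EXAMPLES

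Our examples have finitely many outcomes $z$, each with positive probability and a payoff $v(z)$. To put them in the form of [1], choose disjoint sets $\mathcal R_z$, each a union of two compact intervals placed symmetrically about $v(z)$. Given $z$, draw the reward uniformly from $\mathcal R_z$. The reward densities are then positive and continuous on $\bigcup_z\mathcal R_z$, and the means and likelihood ratios are unchanged.

### Proof of Corollary 6

Identify $\Delta$ with $[0,1]$ through the weight on parameter 2. A frame has the form $A_1=[\lambda_1,1]$, $A_2=[0,\lambda_2]$. After optimizing over $m$, the second term of (3) is $\min\{\lambda_1D_1^*,(1-\lambda_2)D_2^*\}$. If it is positive, then $\lambda_1$ and $\lambda_2$ are boundary points. So the value of the frame is at most
$$\min\{I(\lambda_1),\ \lambda_1D_1^*,\ I(\lambda_2),\ (1-\lambda_2)D_2^*\}.$$
Conversely, choose $\lambda_1,\lambda_2$ to maximize this expression. If $\lambda_1<\lambda_2$, exchanging them does not decrease it, so we may assume $\lambda_1\ge\lambda_2$. Then $\Gamma(A)\subseteq\{\lambda_1,\lambda_2\}$, and the bound is attained.

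For $B_\infty$, take $\lambda_1=\lambda_2$ to be a maximizer of $I$. ∎

### Proof of Theorem 7

The upper bound follows from (3), since $e_\gamma\in A_\theta$ for $\gamma\ne\theta$.

For the lower bound, let $A$ attain $B_\infty$, and let the $m_\theta$ attain the maxima in $D(\rho)$. Put
$$s=\frac{B_\infty}{B_\infty+D(\rho)},\qquad A'_\theta=A_\theta\cap\{w:w_\theta\le1-s\}.$$
The second term of (3) for the frame $A'$ is at least $sD(\rho)$.

A point $w\in\Gamma(A')\setminus\Gamma(A)$ lies in some $A_\theta$ and has $w_\theta=1-s$. Now $e_\theta\notin A_\theta$, for otherwise $e_\theta\in\Gamma(A)$, whereas $I(e_\theta)=0$. So the segment from $w$ to $e_\theta$ contains a point $v\in\partial A_\theta$. We can write $w=\alpha v+(1-\alpha)v'$ with $v'\in\Delta$, $v'_\theta=0$ and $\alpha=(1-s)/v_\theta\ge1-s$. Since $I_{\sigma_v}$ is concave and nonnegative,
$$I(w)\ge I_{\sigma_v}(w)\ge\alpha I(v)\ge(1-s)B_\infty=sD(\rho).$$
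This proves (4).

For sharpness, take one state and controls $0,1$. The payoff is a bit with mean $1/3$ under control 0 and $2/3$ under control 1, whatever the parameter. An independent three-valued symbol is also observed. We list its first two probabilities, with $a=1-e^{-\beta}$ and $n\to\infty$.

| | Parameter 1 | Parameter 2 |
|---|---|---|
| Control 1 | $(D/n,\ De^{-n}/n)$ | $(De^{-n}/n,\ D/n)$ |
| Control 0, first version | $(a/2,\ a/2)$ | $(1/n,\ 1/n)$ |
| Control 0, second version | $(a,\ 1/n)$ | $(1/n,\ a)$ |

Control 1 is optimal, and both of its relative entropies tend to $D$. Its function $I_1$ tends to zero uniformly, since the third symbol has probability tending to one.

Let $\lambda$ be the weight on parameter 2. In the first version, $I(\lambda)\le\beta(1-\lambda)+o(1)$ uniformly, and $I(\lambda)\to\beta(1-\lambda)$ for each $\lambda>0$. In the second, $I\le\beta+o(1)$ uniformly, and $I(\lambda)\to\beta$ for each $\lambda\in(0,1)$. In both versions $B_\infty\to\beta$. By Corollary 6 and (4), $B(0)$ tends to $\beta D/(\beta+D)$ in the first and to $\min\{\beta,D\}$ in the second. ∎

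### Proof of Theorem 8(a)

For $S\subseteq\mathcal P$ with $|S|\ge2$, let $w_S$ be uniform on $S$. Put
$$c_*=\min_S\min_{\theta\in S}I_{\mu_\theta}(w_S).$$
We first show that $b(\tau)\ge c_*$. Under Thompson sampling,
$$\mathbb E[L_{t+1}^{w_S}\mid\mathcal H_t]\le L_t^{w_S}\Big(e^{-c_*}+\sum_{\gamma\notin S}\pi_t(\gamma)\Big).$$
Fix $\epsilon\in(0,1)$ and let $p=\min_\theta\pi_0(\theta)$. If $\pi_t(\gamma)>\epsilon$, then $L_t(\gamma)\ge\epsilon pL_t^{(1)}$, and hence $L_t^{w_S}\le(\epsilon p)^{-1}L_t^{w_{S\cup\{\gamma\}}}$. Writing $\lambda=e^{-c_*}+M\epsilon$, we get
$$\mathbb EL_{t+1}^{w_S}\le\lambda\,\mathbb EL_t^{w_S}+(\epsilon p)^{-1}\sum_{\gamma\notin S}\mathbb EL_t^{w_{S\cup\{\gamma\}}}.$$
Downward induction on $|S|$ gives $\mathbb EL_t^{w_S}\le C(t+1)^{M-|S|}\lambda^t$. Also $L_t^{(2)}\le\sum_{|S|=2}L_t^{w_S}$. Thus $b(\tau)\ge-\log\lambda$ by (1), and we let $\epsilon\downarrow0$.

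To bound $c_*$, fix $\theta$ and a control $u$, and let $y_\gamma=\log(f_\gamma/f_\theta)\in[-d,d]$. On this interval the second derivative of the exponential lies between $e^{-d}$ and $e^d$. Since $y_\theta=0$, the variance of $y$ under $w$ is at least $w_\theta\sum_\gamma w_\gamma y_\gamma^2$. Therefore
$$I_u(w)\ge1-e^{-I_u(w)}=\int f_\theta\Big(\sum_\gamma w_\gamma e^{y_\gamma}-e^{\langle w,y\rangle}\Big)\ge\frac{e^{-d}}2\,w_\theta\sum_\gamma w_\gamma\int f_\theta\, y_\gamma^2,$$
while
$$K_{\theta\gamma}(u)=\int f_\theta\,(e^{y_\gamma}-1-y_\gamma)\le\frac{e^d}2\int f_\theta\, y_\gamma^2 .$$
Optimal controls are unique, so $D(0)=\min_{\theta\ne\gamma}K_{\theta\gamma}(\mu_\theta)$. It follows that
$$c_*\ge e^{-2d}D(0)\min_{2\le j\le M}\frac{j-1}{j^2}=e^{-2d}\,\frac{M-1}{M^2}\,D(0).$$
Finally, $D(0)\ge B(0)$ by (4). ∎

### Proof of Theorem 8(b)

Choose distinct numbers $s_\theta$ so close to $1/2$ that the laws Bernoulli$(s_\theta)$ have likelihood ratios at most $e^{d/2}$. A *side signal of rate $\eta$* shows an independent Bernoulli$(s_\theta)$ bit with probability $\eta$, and a blank otherwise. It has no effect on the payoff, and it ensures Assumption 1(c).

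Let $\mathcal P=\{1,\dots,M\}$ and $\mathcal U=\{0,1,\dots,M\}$. The payoff is a bit with mean $(1+\delta)/2$ if $u=\theta$, and $(1-\delta)/2$ otherwise. Control 0 carries a side signal of rate $1/2$. The other controls carry one of rate $\delta^3$. Assumption 1 holds for small $\delta$, and we let $\delta\to0$.

The unique optimal control under $\theta$ is $\theta$, so $D(0)\sim2\delta^2$. The side signal of control 0 and the frame $A_\theta=\{w_\theta\le1/2\}$ show that $B_\infty$ is bounded below independently of $\delta$. By (4),
$$B(0)\sim2\delta^2\qquad\text{and}\qquad B(0)/B_\infty\to0 .$$

Thompson sampling never uses control 0, so it is also a policy for the problem with that control removed. In the reduced problem,
$$I(w)\le\max_{u}\phi(w_u)+\zeta,\qquad\zeta=-\log(1-\delta^3),$$
where
$$\phi(s)=-\log\frac{(1+\delta)^s(1-\delta)^{1-s}+(1-\delta)^s(1+\delta)^{1-s}}2 .$$
The function $\phi$ is concave and symmetric about $1/2$, with $\phi(s)=2s(1-s)\delta^2+O(\delta^4)$.

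Suppose that $b(\tau)>\beta>\phi(1/M)+\zeta$, and take the frame given by Lemma 4 for the reduced problem. For $\gamma\ne\theta$, we have $I<\beta$ on the segment
$$\{(1-s)e_\gamma+se_\theta:\ 0\le s\le1/M\}.$$
This segment starts in $A_\theta$ and misses $\partial A_\theta$, so it lies in $A_\theta$. The average over $\gamma\ne\theta$ of the endpoints with $s=1/M$ is the center of $\Delta$. The center thus belongs to every $A_\theta$. But $I<\beta$ there, a contradiction. Hence
$$b(\tau)\le\phi(1/M)+\zeta\sim\frac{M-1}{M^2}\cdot2\delta^2 .\qquad∎$$

**Remark 9.** For $M=3$ and without side signals, the reduced problem is the sensing example of [5], and $\phi(1/3)$ is Berlekamp's zero-rate feedback exponent for the binary symmetric channel [15].

### Proof of Theorem 8(c)

The example uses the familiar fact that resampling at every stage can interrupt an experiment [16, Sec. 7.5].

Let $\mathcal X=\{0,1,2\}$, $\mathcal U=\mathcal P=\{1,2\}$, $X_0=0$ and $0<\epsilon<1/2$. The transitions do not depend on the parameter.

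- From state 0, under either control, the chain moves to each of states 1 and 2 with probability $\epsilon$, and otherwise stays.
- From state $i\ne0$, control $i$ returns the chain to 0 with probability $\epsilon$, and otherwise leaves it at $i$. The other control returns it to 0 at once.

The payoff is 0 with probability $1-\epsilon$, and is otherwise a sign $\pm1$. At the state-control pair $(i,i)$ the sign has mean $\delta$ if $\theta=i$, and mean $-\delta$ if not. At all other pairs it is fair. Every pair carries a side signal of rate $\epsilon^2$. Fix $\delta>0$ with $(1+\delta)/(1-\delta)\le e^{d/2}$, and let $\epsilon\to0$. Assumption 1 holds. The optimal policy is $\mu_\theta\equiv\theta$, up to the immaterial choice at state 0.

*The optimal exponent.* Under $\mu_\theta$ the pair $(\theta,\theta)$ has frequency $1/(2+\epsilon)$, so $D_\theta^*(0)\ge c\epsilon$.

Let $h=1-\sqrt{1-\delta^2}$. For $w=(\frac12,\frac12)$ and $\sigma\equiv1$, the matrix $a_w$ is entrywise at most the transition matrix with row 1 multiplied by $1-\epsilon h$. Apply the latter matrix to $\psi=(1,\,1-h/3,\,1+h/6)$. The result is
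$$\big(1-\epsilon h/6,\ \ (1-\epsilon h)(1-h/3+\epsilon h/3),\ \ 1\big)\le(1-\epsilon h/6)\,\psi .$$
Thus $I(w)\ge\epsilon h/6$. Corollary 6 with $\lambda=1/2$ gives $B(0)\ge c\epsilon$, where $c$ does not depend on $\epsilon$.

*Thompson sampling.* Let $F_t$ be the event that, before stage $t$, no side bit is shown and no nonzero payoff occurs at a pair $(i,i)$. On $F_t$ the posterior is still uniform, so $\mathrm{Err}_t(\tau)\ge\frac12\mathbb P_\theta(F_t)$. Moreover,
$$\mathbb P_\theta(F_t)=(1-\epsilon^2)^t\ \tilde{\mathbb E}\,(1-\epsilon)^{N_t},$$
where the tilde refers to controls chosen by independent fair coins, and $N_t$ counts visits to the pairs $(i,i)$ before stage $t$. For that chain,
$$\tilde{\mathbb P}(X_{s+1}\ne0)\le2\epsilon+\tfrac12\tilde{\mathbb P}(X_s\ne0).$$
Hence $\tilde{\mathbb P}(X_s\ne0)\le4\epsilon$ and $\tilde{\mathbb E}N_t\le2\epsilon t$. By Jensen's inequality,
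$$b(\tau)\le-\log(1-\epsilon^2)-2\epsilon\log(1-\epsilon)=O(\epsilon^2).$$
Therefore $b(\tau)/B(0)=O(\epsilon)$. ∎

## VII. CONCLUDING REMARKS

Under Assumption 1, the worst-case exponent in Kim's posterior bound can be raised to $B(0)$ while keeping his $O(T^{-1})$ regret rate. No horizon-free policy with vanishing average regret can raise it further. Attaining $B(0)$ may require controls that are optimal for no parameter, which Thompson sampling never selects. The policy $\mu^*$ probes only when the evidence falls behind a linear schedule, and this happens at finitely many stages in expectation.

Two questions remain. If only the optimal policies are assumed ergodic, as in [1], the growth rate in Proposition 2 can depend on the initial state, and our proof does not apply. We also give no efficient method for evaluating (3) when $M$ is large.

## REFERENCES

[1] M. J. Kim, "Thompson sampling for stochastic control: The finite parameter case," *IEEE Trans. Autom. Control*, vol. 62, 2017.

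[2] M. Gimelfarb and M. J. Kim, "Thompson sampling for parameterized Markov decision processes with uninformative actions," arXiv:2305.07844, 2023.

[3] D. Adelman, C. Keceli, and A. V. Olivares-Nadal, "Thompson sampling for infinite-horizon discounted decision processes," arXiv:2405.08253, 2024.

[4] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *Advances in Neural Information Processing Systems*, 2022.

[7] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014, 2025.

[8] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

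[9] J. Komiyama, K. Jang, and J. Honda, "Rate-optimal design for anytime best arm identification," arXiv:2510.23199, 2025.

[10] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," arXiv:1310.1844, 2013.

[11] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in finitely-armed and continuous-armed bandits," *Theor. Comput. Sci.*, vol. 412, 2011.

[12] Z. Zhong, W. C. Cheung, and V. Y. F. Tan, "Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits," *Trans. Mach. Learn. Res.*, 2023.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[14] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Sci.*, vol. 18, 1972.

[15] E. R. Berlekamp, *Block Coding with Noiseless Feedback*. Ph.D. thesis, MIT, 1964.

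[16] D. Russo, B. Van Roy, A. Kazerouni, I. Osband, and Z. Wen, "A tutorial on Thompson sampling," *Found. Trends Mach. Learn.*, vol. 11, 2018.
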